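# Uniformly More Efficient Risk Calibration on Fixed Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged Conformal Risk Calibration (ACRC) sets the probability of activating a frozen rule under expected-risk budgets. Near the budgets, it gains utility of order $n^{-1}$ over raw calibration. We construct an explicit rule with the same finite-sample guarantee under sampling without replacement. With at least two constraints, it gains order $n^{-1/2}$ over both raw and ACRC along every nondegenerate sequence of populations near the budgets. This order is optimal, and the gain holds against every scalar calibrator that is valid under exchangeability. On every sample, the rule activates at least as often as ACRC, up to an error smaller than any power of $n^{-1}$. With one constraint, a uniform first-order gain is impossible, but the asymptotic worst-case regret can be reduced by at least 20% below the exchangeable minimax value.

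## 1 Introduction

A fixed modification of a recommender can be served with a probability computed from $n$ calibration users. Qiao, Lin, Chen, Wang and Yao [1] introduced ACRC for this purpose. They prove that it is valid and pointwise dominates their raw and Rao–Blackwell (RB) calibrators. With two risks near their budgets, its utility increments over these calibrators have orders $n^{-1}$ and $n^{-1/2}$. For one constraint, they also show that ACRC is admissible and minimax under exchangeability.

Their sampling protocol provides more than exchangeability of $n+1$ users, because those users come from a pool of known size $M$. Certain quadratic statistics then have nonnegative expectation in every pool, although they are negative on some samples. Subtracting such a statistic from a gate preserves validity. We choose it to be negative where that gate limits activation and positive only where the gate has slack.

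The paper makes three contributions.

1. **A valid correction to ACRC.** A sum over pairs of calibration users modifies each gate and preserves every budget for all $2\le n<M$.
2. **A uniform utility gain of optimal order.** Under the hypotheses of the utility theorem of [1], the increment over raw improves from order $n^{-1}$ to $n^{-1/2}$, and the coefficient over RB strictly increases. Fractional losses are no longer needed.
3. **The limits of improvement.** A uniform first-order gain is possible exactly when there are at least two constraints. With one constraint, we improve the minimax constant instead.

## 2 Related Work

**Calibration under exchangeability.** Conformal risk control bounds expected monotone losses [2]. SCoRE makes user-specific decisions with risk-adjusted e-values [3]. Bai and Ramdas [4] improve conformal risk control pointwise by redistributing unused budget within each augmented sample, and they also treat several risks. These methods are valid under every exchangeable law. We show that no common activation probability with this property beats ACRC at first order. Decisions based on user covariates lie outside this comparison, as in [1].

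**Stronger sampling assumptions.** Vovk [5] shows that iid validity permits strict improvements of inductive conformal predictors. We study expected risk and utility in a finite pool. Our validity argument is a conditional form of the classical lower bound on the correlation of finitely exchangeable variables. Averaged squares play a similar role in flag algebras [6].

**Several inequalities.** Berger [7] and Liu and Berger [8] construct tests of several normal linear inequalities that uniformly improve the likelihood ratio test. The geometry of our gain is related. Our one-constraint impossibility proof adapts the argument behind Hardy's uncertainty principle [9].

## 3 Activation Rules on a Fixed Pool

Fix budgets $\alpha_1,\dots,\alpha_m\in(0,1)$ and sizes $2\le n<M$. Each of the $M$ users has a normalized loss $l_u\in[0,1]^m$ and a gain $g_u$. Let $r$ be the pool mean loss. The calibration set $C$ is a uniform $n$-subset, and $T$ is its complement.

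A *rule* is a measurable symmetric function $p\in[0,1]$ of the calibration losses. It may depend on $n$ and $M$. It is *valid* if, for every pool of size $M$,
$$
\mathbb E[p\,\bar l_{T,k}]\le\alpha_k,\qquad k=1,\dots,m. \tag{1}
$$
This is the guarantee of [1, Theorem 5.1]. We call a rule *conformal* if it is valid for $M=n+1$. This is equivalent to validity under every exchangeable law of $n+1$ losses, and it implies validity for every $M$.

We write $M=\infty$ for iid sampling. In that case averages over $T$ denote population means, and $n/M=1/(M-n)=0$. Rules are compared through
$$
\Delta(p,p')=\mathbb E[(p-p')\,\bar g_T].
$$

**The existing calibrators.** Put $A_k=(n+1)\alpha_k$ and $s_k=\sum_{i\in C}l_{ik}$. Let $N_k$ be a sum of conditionally independent Bernoulli$(l_{ik})$ variables. ACRC is
$$
p_+=\min\{1,a_1,\dots,a_m\},\qquad 
a_k=\mathbb E\Big[\frac{A_k}{1+N_k}\,\Big|\,C\Big]=A_k\int_0^1\prod_{i\in C}(1-tl_{ik})\,dt .
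$$
The raw rule $p_0$ replaces $a_k$ by $A_k/(1+s_k)$. The rule $p_{\rm RB}$ replaces it by $\mathbb E[\min\{1,A_k/(1+N_k)\}\mid C]$. Jensen's inequality and $1-x\le e^{-x}$ give
$$
\alpha_k\le \frac{A_k}{1+s_k}\le a_k\le \frac{A_k}{s_k}. \tag{2}
$$
For any $n+1$ losses, integrating the derivative of $\prod_i(1-tl_{ik})$ gives the identity of [1, Theorem 4.1]:
$$
\sum_i l_{ik}\,a_k(l_{-i})=A_k\Big[1-\prod_i(1-l_{ik})\Big]. \tag{3}
$$
Hence $\mathbb E[a_k\bar l_{T,k}]\le\alpha_k$.

**Populations near the budgets.** A sequence of pools is *local* if

- $n\to\infty$ and $n/M\to\rho\in[0,1)$;
- $\sqrt n(r_k/\alpha_k-1)\to\theta_k\in\mathbb R$, and the loss covariance tends to $\Sigma$;
- the gains are uniformly bounded, with mean tending to $\mu>0$.

It is *nondegenerate* if $\Sigma$ is positive definite. By [1, Theorems 5.2 and A.8], $\sqrt n\,\Delta(p_+,p_{\rm RB})$ has a limit $c_{\rm RB}\ge0$ along such sequences, and $n\Delta(p_+,p_0)$ has a finite limit. Both limits are positive if $\Sigma_{kk}<\alpha_k(1-\alpha_k)$ for every $k$.

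Set $z_{ik}=l_{ik}/\alpha_k-1$ and $\omega=1-n/M$, and define
$$
U_n=\frac1{\sqrt n}\sum_{i\in C}z_i,\qquad V_n=\frac{\omega}{n}\sum_{i\in C}z_iz_i^\top,\qquad Q(x)=\max\{0,x_1,\dots,x_m\}.
$$
Along a local sequence, the central limit theorem for bounded finite populations [10] and Chebyshev's inequality give
$$
(U_n,V_n)\Rightarrow(U,V),\qquad U\sim N(\theta,V),\qquad V_{jk}=\frac{(1-\rho)\Sigma_{jk}}{\alpha_j\alpha_k}.
$$
By (2), uniformly over bounded values of $U_{n,k}$,
$$
\sqrt n(1-a_k)=U_{n,k}+O(n^{-1/2}). \tag{4}
$$
The raw gate has the same expansion. Moreover,
$$
0\le\sqrt n(1-p_+)\le\sqrt n(1-p_0)\le Q(U_n)+O(n^{-1/2}).
$$
Both scaled deficits are therefore uniformly integrable, and
$$
\sqrt n\,\mathbb E[(1-p)\bar g_T]\to\mu\,\mathbb EQ(U)\qquad\text{for }p\in\{p_0,p_+\}. \tag{5}
$$

Throughout, $K$ and $c$ denote positive constants that may change between lines. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

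## 4 Pair-Corrected Calibration

### 4.1 Construction and validity

A *kernel* is a $C^3$ map $G(x,V)$ from vectors and symmetric matrices to positive semidefinite matrices. We require its support to be bounded in $x$ whenever $V$ ranges over a bounded set. A kernel may use only some of the $m$ coordinates, in which case all vectors and matrices below are restricted to them.

For distinct $i,j\in C$, let $U^{ij},V^{ij}$ be $U_n,V_n$ with the summands $i$ and $j$ deleted and the normalizations unchanged. Put $G_{ij}=G(U^{ij},V^{ij})$ and $\xi_{ij}=z_i-U^{ij}/\sqrt n$. Define
$$
J_G=\frac{\omega^2}{n}\sum_{i\ne j}\Big[\xi_{ij}^\top G_{ij}\xi_{ji}+\frac{\xi_{ij}^\top G_{ij}\xi_{ij}}{M-n}\Big]. \tag{6}
$$
This statistic approximates the differential expression
$$
\mathcal DG=\operatorname{tr}(VG)+\sum_{a,b}(Ve_a)^\top\nabla_x^2(e_a^\top Ge_b)\,(Ve_b),
$$
where $e_a$ are the coordinate vectors.

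Let $\eta_i=(z_i/\sqrt n,\ \omega z_iz_i^\top/n)$, and fix $K_0$ such that $2|\eta_i|\le K_0/\sqrt n$ always holds. Write $\|G\|_n$ for the largest norm of $G$ and its derivatives through order three on the ball of radius $K_0/\sqrt n$ about $(U_n,V_n)$.

**Lemma 4.1.** Uniformly in $n$, $M$ and the sample,
$$
|J_G-\mathcal DG(U_n,V_n)|\le Kn^{-1/2}\|G\|_n .
$$
In particular, $|J_G|\le K\|G\|_n$, so $J_G$ is bounded by a deterministic constant.

The proof is in Appendix A.1. Given kernels $G_1,\dots,G_m$, let $\bar J>0$ be such a bound for all the $J_{G_k}$. The *pair-corrected rule* is
$$
p_\star=\min\Big\{1,\ \min_k\,(a_k-\kappa_nJ_{G_k})\Big\},\qquad 
\kappa_n=\min\Big\{\frac1{\sqrt n},\ \frac{\min_k\alpha_k}{\bar J}\Big\}. \tag{7}
$$

**Theorem 4.2.** For any kernels and all $2\le n<M\le\infty$, the rule $p_\star$ is valid.

*Proof.* By (2), $p_\star\in[0,1]$. Suppose $M<\infty$, and let $u$ be uniform in $T$. Order $C$ randomly, and condition on $u$ and on all calibration users except those in positions $i$ and $j$. This fixes $G_{ij}$ and the vectors $\xi_v=z_v-U^{ij}/\sqrt n$.

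The two remaining users form a uniform ordered pair from a set $S$ of size $M-n+1$. The bracket in (6) therefore has conditional expectation
$$
\frac{\big(\sum_{v\in S}\xi_v\big)^\top G_{ij}\big(\sum_{v\in S}\xi_v\big)}{(M-n+1)(M-n)}\ge0 .
$$
For $M=\infty$, it is the same quadratic form evaluated at the conditional mean of $\xi_{ij}$. Thus $\mathbb E[l_{uk}J_{G_k}]\ge0$. Since $p_\star\le a_k-\kappa_nJ_{G_k}$, identity (3) gives (1). ∎

### 4.2 A kernel for switching constraints

Suppose $m\ge2$, and assign to each $k$ a partner $k'\ne k$. The kernel $G_k$ uses only these two coordinates. In this subsection we call them $x_1,x_2$ and write $V$ for the corresponding $2\times2$ block.

**Why two constraints leave room.** Put $t=2x_1-x_2$. By (4), the limiting value of the slack $\sqrt n(a_k-p_+)$ is at least
$$
\Lambda(x)=\max\{0,-x_1,x_2-x_1\}=\tfrac12(|x_2|-t)_+ .
$$
Constraint $k$ can bind only in the wedge $|x_2|\le t$, and it has slack on both sides. We move some of that slack into the wedge along lines of constant $t$.

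For $V\succ0$, define
$$
q=4V_{11}-4V_{12}+V_{22},\qquad \tau=\sqrt{\frac{4\det V}{q}},\qquad v=\frac\tau2V^{-1}\binom12,\qquad \delta=4\det V-5qt^2 .
$$
Let $\mathcal O=\{V\succ0,\ \delta>0\}$ and fix any $\lambda>0$. Set $G_k=0$ outside $\mathcal O$. On $\mathcal O$, set
$$
G_k=\tau e^{-\lambda/\delta}f(x_2/\tau)\,vv^\top,\qquad f(y)=\tfrac1{30}\cos^4y\ \mathbf 1\{|y|\le\pi/2\}. \tag{8}
$$
Appendix A.2 verifies that this is a kernel.

Direct calculation gives $v^\top Vv=1$ and $Vv=\frac\tau2(1,2)^\top$. Moving by $Vv$ leaves $t$ unchanged and increases $x_2/\tau$ by one. Hence, on $\mathcal O$,
$$
D_k:=\mathcal DG_k=\tau e^{-\lambda/\delta}(f+f'')(x_2/\tau), \tag{9}
$$
and $D_k=0$ elsewhere.

For $|y|\le\pi/2$ we have $(f+f'')(y)=\cos^2y\,(5\sin^2y-1)/10$. Put $y_0=\arcsin(5^{-1/2})>5^{-1/2}$. Then $f+f''$ is negative for $|y|<y_0$, and it is at most $(|y|-y_0)/2$ for $|y|\ge y_0$. The continuous function
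$$
\tfrac12(|y|-5^{-1/2})_+-(f+f'')(y)
$$
is therefore positive and tends to infinity, so it has a positive minimum $c_1$. Since $t<\tau/\sqrt5$ on $\mathcal O$,
$$
\Lambda(x)-\tau(f+f'')(x_2/\tau)\ge c_1\tau\qquad\text{on }\mathcal O. \tag{10}
$$

## 5 From Activation to Utility

### 5.1 A uniform gain under several constraints

Write $D=(D_1,\dots,D_m)$ as a function of the full vector $x$ and matrix $V$.

**Theorem 5.1 (Uniform improvement of ACRC).** Let $m\ge2$, and let $p_\star$ use the kernels (8).

(a) The rule is valid for all $2\le n<M\le\infty$.

(b) There are $K,c,\beta>0$, depending only on $\lambda$ and the budgets, such that on every sample
$$
p_\star\ge p_+-K\exp(-cn^\beta).
$$

(c) Along every nondegenerate local sequence,
$$
\sqrt n\,\Delta(p_\star,p_+)\to c_\star:=\mu\,\mathbb E\big[Q(U)-Q(U+D(U,V))\big]>0 .
$$
Consequently, $\sqrt n\,\Delta(p_\star,p_0)\to c_\star$ and $\sqrt n\,\Delta(p_\star,p_{\rm RB})\to c_{\rm RB}+c_\star$.

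(d) Along every such sequence, any conformal rules $p_n$ satisfy
$$
\liminf\sqrt n\,\Delta(p_\star,p_n)\ge c_\star .
$$

The rule does not use $\theta$, $\Sigma$ or the gains, and it costs $O(mn^2)$ operations. Part (c) includes binary losses, for which ACRC, raw and RB coincide. Part (d) holds because ACRC is first-order optimal among conformal rules in every local population. Appendices A.2 and A.3 give the proofs.

### 5.2 What further improvement is possible

The next result shows that the order $n^{-1/2}$ is optimal. It also identifies the continuous first-order increases of activation that can be realized, if a larger pointwise error is allowed. Fix pool sizes with $n/M\to\rho\in[0,1)$.

**Proposition 5.2.** Along a local sequence, any valid rules satisfy
$$
\limsup\sqrt n\,\Delta(p_n,p_+)\le\mu\{\mathbb EQ(U)-Q(\theta)\}.
$$
Conversely, let $\Gamma(x,V)$ be continuous for $V\succ0$, with $0\le\Gamma(x,V)\le Q(x)$. Suppose that, for all $\theta$ and $V\succ0$,
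$$
\mathbb E\Gamma(U,V)\le\mathbb EQ(U)-Q(\theta),\qquad U\sim N(\theta,V). \tag{11}
$$
Then there are valid rules $p_n\ge p_+-o(n^{-1/2})$ such that $\sqrt n\,\Delta(p_n,p_+)\to\mu\,\mathbb E\Gamma(U,V)$ along every nondegenerate local sequence.

For $m\ge2$, one such function is
$$
\Gamma(x,V)=\min\Big\{Q(x),\ \min_k\tfrac12\,\mathbb E\big(\tau_k|Z|-2x_k+x_{k'}\big)_+\Big\}, \tag{12}
$$
where $\tau_k$ is the value of $\tau$ for the pair $(k,k')$.

The function (12) is positive wherever $Q$ is positive. Unlike (7), the rules in this proposition use a nonexplicit normalizing constant.

The error term in Theorem 5.1(b) cannot be removed in a finite pool. Under iid sampling it can.

**Proposition 5.3.** If $M<\infty$, the only valid rule with $p\ge p_+$ everywhere is $p_+$. If $M=\infty$ and $m\ge2$, the explicit rule $p_\circ$ in (17) is valid and satisfies $p_\circ\ge p_+$ on every sample. Moreover, $\liminf\sqrt n\,\Delta(p_\circ,p_+)>0$ along every nondegenerate local sequence of iid laws.

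### 5.3 One constraint

Let $m=1$ and $n/M\to\rho\in[0,1)$. Put $w^\star(r)=\min\{1,\alpha/r\}$, with $w^\star(0)=1$, and define
$$
\mathcal R(p)=\sup_{\text{pools}}\{w^\star(r)-\mathbb Ep\},\qquad c_\rho=\sqrt{\frac{(1-\rho)(1-\alpha)}{2\pi\alpha}} .
$$
For $M=\infty$, this is the regret whose exact minimum over conformal rules is given in [1, Theorem A.2].

**Theorem 5.4.**

(a) The infimum of $\sqrt n\,\mathcal R$ over conformal rules tends to $c_\rho$. An explicit pair-corrected rule has $\limsup\sqrt n\,\mathcal R\le0.8\,c_\rho$. All valid rules have $\liminf\sqrt n\,\mathcal R\ge0.45\,c_\rho$.

(b) Suppose valid rules satisfy $\liminf\sqrt n\,\Delta(p_n,p_+)\ge0$ along every nondegenerate local sequence. Then, for every $\theta$ and every $\Sigma\in(0,\alpha(1-\alpha)]$, some local sequence with these parameters has $\sqrt n\,\Delta(p_n,p_+)\to0$.

Part (b) shows that the condition $m\ge2$ in Theorem 5.1 is necessary.

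## 6 Discussion and Conclusion

At first order, ACRC obtains all the utility available to a scalar rule under exchangeability of $n+1$ users. The fixed-pool protocol allows more: a uniform gain with several constraints, and a smaller worst-case regret with one.

These gains rely on the stated sampling design. They do not come with validity under every exchangeable law of length $n+1$, which Theorem 5.1(d) shows to be unavoidable. The kernel (8) was chosen for a short proof, and its coefficient $c_\star$ can be small. Validity is exact at every sample size, while the utility comparisons are asymptotic. The sharp minimax constant for one constraint remains open.

## A Complete Proofs

### A.1 The pair expansion

*Proof of Lemma 4.1.* If $\|G\|_n=0$, both $J_G$ and $\mathcal DG(U_n,V_n)$ vanish. Otherwise the support condition gives $|U_n|\le K$, because $V_n$ is bounded.

Write $G=G(U_n,V_n)$ and $\Omega=n^{-1}\sum_i z_iz_i^\top$. Let $\approx$ denote equality up to $O(n^{-1/2}\|G\|_n)$, so that $G_{ij}\approx G$. The bounded vectors $\zeta_i=z_i-U_n/\sqrt n$ satisfy
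$$
\sum_i\zeta_i=0,\qquad \frac1n\sum_i\zeta_iz_i^\top=\frac1n\sum_i\zeta_i\zeta_i^\top=\Omega+O(n^{-1}),\qquad \xi_{ij}=\zeta_i+\frac{z_i+z_j}{n}.
$$
Therefore
$$
\begin{aligned}
\frac1n\sum_{i\ne j}\xi_{ij}^\top G_{ij}\xi_{ji}
&\approx\frac1n\sum_{i\ne j}\zeta_i^\top G_{ij}\zeta_j+\frac2{n^2}\sum_{i\ne j}\zeta_i^\top G_{ij}(z_i+z_j)\\
&\approx\frac1n\sum_{i,j}\zeta_i^\top G\big((U_n,V_n)-\eta_i-\eta_j\big)\zeta_j-\operatorname{tr}(\Omega G)+2\operatorname{tr}(\Omega G).
\end{aligned}
$$

Expand the kernel in the full double sum to second order. Each remainder is $O(n^{-3/2}\|G\|_n)$, so their total contribution is $O(n^{-1/2}\|G\|_n)$. Every Taylor term that omits $\eta_i$ or $\eta_j$ cancels, because $\sum_i\zeta_i=0$. The remaining term is
$$
\sum_{a,b}\nabla^2(e_a^\top Ge_b)[w_a,w_b],\qquad 
w_a=\frac1{\sqrt n}\sum_i\zeta_{ia}\eta_i=(\Omega e_a,0)+O(n^{-1/2}).
$$
After multiplication by $\omega^2$, this is the derivative term of $\mathcal DG(U_n,V_n)$, up to the stated error.

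Since $\omega^2n/(M-n)=\omega(1-\omega)$, the second part of (6) is $\approx\omega(1-\omega)\operatorname{tr}(\Omega G)$. The trace terms thus sum to
$$
\{\omega^2+\omega(1-\omega)\}\operatorname{tr}(\Omega G)=\operatorname{tr}(V_nG).
$$
This completes the proof. ∎

### A.2 Pointwise and utility comparisons with ACRC

**Regularity of (8).** On the closure of $\mathcal O$ we have $0\le\delta\le4\det V$. Hence $\delta=0$ on $\partial\mathcal O$, and $\delta_+:=\delta\mathbf 1_{\mathcal O}$ is Lipschitz on bounded sets.

Where $G_k\ne0$, we have $|t|\le\tau$ and $|x_2|\le\pi\tau/2$. Also $\tau^2\le V_{22}$, since $qV_{22}-4\det V=(V_{22}-2V_{12})^2$. This proves the support condition.

On a bounded part of $\mathcal O$, each of $\det V$, $q$ and $\tau^2$ is at least $c\delta$. Since $f\in C^3$, there is an integer $d\ge1$ such that $G_k$ and its derivatives through order three are bounded there by
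$$
K\delta^{-d}e^{-\lambda/\delta}. \tag{13}
$$
This bound vanishes faster than every power of the distance to $\partial\mathcal O$. The extension by zero is therefore $C^3$.

*Proof of Theorem 5.1(a)–(c).* Part (a) follows from Theorem 4.2.

**Part (b).** By enlarging $K$, it suffices to treat large $n$, for which $\kappa_n=n^{-1/2}$. Fix $k$ and put $\beta=1/(4d+4)$. If $\|G_k\|_n=0$, gate $k$ is unchanged. Otherwise $U_{n,k}$ and $U_{n,k'}$ are bounded. Evaluate $\delta_+$ at $(U_n,V_n)$ and consider two cases.

Suppose $\delta_+<n^{-\beta}$. Then $\delta_+\le2n^{-\beta}$ on the ball defining $\|G_k\|_n$. Lemma 4.1 and (13) give $|J_{G_k}|\le Ke^{-cn^\beta}$.

Suppose $\delta_+\ge n^{-\beta}$, and write $\chi=e^{-\lambda/\delta}\le1$. On that ball, $1/\delta$ varies by $O(n^{2\beta-1/2})=O(1)$. Thus (13) gives $\|G_k\|_n\le Kn^{1/4}\chi$. By (4) and $a_k\ge p_+$,
$$
\sqrt n(a_k-p_+)\ge(\Lambda-Kn^{-1/2})_+\ge\chi(\Lambda-Kn^{-1/2}).
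$$
Combining this with Lemma 4.1, (9) and (10) yields
$$
\sqrt n(a_k-p_+)-J_{G_k}\ge\chi\,(c_1\tau-Kn^{-1/4}).
$$
The right side is nonnegative for large $n$, because $\tau\ge cn^{-\beta/2}$.

In both cases, $a_k-\kappa_nJ_{G_k}\ge p_+-Ke^{-cn^\beta}$. Taking the minimum over $k$ proves (b).

**Part (c).** Lemma 4.1 and (4) give
$$
\sqrt n(p_\star-p_+)\Rightarrow Q(U)-Q(U+D(U,V)). \tag{14}
$$
The left side is bounded in absolute value by $\bar J$. Also $\bar g_T$ is bounded and tends to $\mu$ in probability. Hence $\sqrt n\,\Delta(p_\star,p_+)\to c_\star$.

By (9) and (10), $D_k\le\Lambda\le Q(x)-x_k$. Thus $Q(x+D)\le Q(x)$ everywhere. At $x=0$, positive definiteness gives $\delta>0$ for every pair, so every $D_k=-\tau e^{-\lambda/\delta}/10$ is negative. By continuity, $Q(x+D)=0$ on a neighborhood of the origin. That neighborhood contains an open set on which $Q>0$. Since $U$ has a positive density, $c_\star>0$.

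The comparisons with raw and RB follow from (5) and the definition of $c_{\rm RB}$. ∎

### A.3 Lower bounds on the activation deficit

**Lemma A.1.** Along a local sequence, let $p_n$ be any rules and put $d_n=\sqrt n\,\mathbb E(1-p_n)$.

1. If $Y_n$ is $\bar g_T/\mu$ or $\bar l_{T,k}/\alpha_k$, then $\sqrt n\,\mathbb E[(1-p_n)|Y_n-1|]\le\varepsilon d_n+o(1)$ for every $\varepsilon>0$.
2. If the rules are valid, then $\liminf d_n\ge Q(\theta)$.
3. If the rules are conformal, then $\liminf d_n\ge\mathbb EQ(U)$.

*Proof.* The variable $Y_n$ is bounded, has mean tending to one, and has variance $O(1/n)$. Therefore $\Pr(|Y_n-1|>\varepsilon)=O(1/n)$, which proves part 1.

Validity says that $\mathbb E[(1-p_n)\bar l_{T,k}/\alpha_k]\ge r_k/\alpha_k-1$. Together with part 1 and $d_n\ge0$, this proves part 2.

For part 3, take $u$ uniform in $T$. Put $C^+=C\cup\{u\}$ and $W=\sqrt n\,\bar z_{C^+}$, so that $|W-U_n|\le K/\sqrt n$. Given $C^+$, the user $u$ is uniform in $C^+$. Validity for this pool of size $n+1$ gives
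$$
\sqrt n\,\mathbb E[(1-p_n)\,l_{uk}/\alpha_k\mid C^+]\ge W_k .
$$
The weights $\pi_k(x)=e^{x_k/\varepsilon}/(1+\sum_je^{x_j/\varepsilon})$ are Lipschitz and have sum at most one. The entropy bound gives $\sum_k\pi_k(x)x_k\ge Q(x)-\varepsilon\log(m+1)$.

Multiply the last display by $\pi_k(W)$, sum over $k$, and take expectations. On the left, replace $\pi_k(W)$ by $\pi_k(U_n)+O(n^{-1/2})$ and average over $u$ given $C$. Part 1 then yields
$$
(1+m\varepsilon+o(1))\,d_n+o(1)\ge\mathbb EQ(W)-\varepsilon\log(m+1).
$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

Part 1 and (5) imply
$$
\limsup\sqrt n\,\Delta(p_n,p_+)\le\mu\{\mathbb EQ(U)-\liminf d_n\}. \tag{15}
$$
With part 3 and Theorem 5.1(c), this proves Theorem 5.1(d).

### A.4 Attainable first-order gains

*Proof of Proposition 5.2.* The upper bound follows from (15) and Lemma A.1(2).

For the converse, multiply $\Gamma$ by continuous cutoffs with values in $[0,1]$ and compact support in $\mathbb R^m\times\{V\succ0\}$. Call the products $\Gamma_L$, and arrange that they eventually equal $\Gamma$ on each compact subset of this domain. Put
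$$
\tilde p_{n,L}=\min\{1,\ p_++\Gamma_L(U_n,V_n)/\sqrt n\},\qquad 
e_{n,L}=\sup_{\text{pools},\,k}\big(\mathbb E[\tilde p_{n,L}\bar l_{T,k}]/\alpha_k-1\big)_+ .
$$

We claim that $\sqrt n\,e_{n,L}\to0$ for fixed $L$. Any sequence of pools has a subsequence on which either $|\mathbb EU_n|\to\infty$ or the losses form a local sequence. If $|\mathbb EU_n|\to\infty$, or if the limiting covariance is singular, then $\mathbb E\Gamma_L(U_n,V_n)\to0$. Validity of $p_+$ then makes the excess risk $o(n^{-1/2})$. In the remaining case, uniform integrability and (11) give
$$
\sqrt n\big(\mathbb E[\tilde p_{n,L}\bar l_{T,k}]/\alpha_k-1\big)\to\theta_k-\mathbb EQ(U)+\mathbb E\Gamma_L(U,V)\le0 .
$$
This proves the claim.

Choose $L_n\to\infty$ so slowly that $\sqrt n\,e_{n,L_n}\to0$. The rules $p_n=\tilde p_{n,L_n}/(1+e_{n,L_n})$ are valid and satisfy $p_n\ge p_+-e_{n,L_n}$. Along a nondegenerate local sequence, $\sqrt n(p_n-p_+)\Rightarrow\Gamma(U,V)$. These variables lie between $-o(1)$ and $\sqrt n(1-p_+)$, so they are uniformly integrable. The utility limit follows.

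It remains to check (11) for (12). Given $t=2U_k-U_{k'}$, the variable $U_{k'}$ is normal with variance $\tau_k^2$. The function $b\mapsto\mathbb E(|b+\tau_kZ|-t)_+$ is even and convex, so it is smallest at zero. With $Z$ independent of $U$,
$$
\mathbb EQ(U)-\theta_k\ge\tfrac12\mathbb E(|U_{k'}|-t)_+\ge\tfrac12\mathbb E(\tau_k|Z|-t)_+\ge\mathbb E\Gamma(U,V).
$$
Also $\mathbb EQ(U)\ge\mathbb E\Gamma(U,V)$. Together these give (11). ∎

### A.5 Exact pointwise dominance

*Proof of Proposition 5.3.*

**Finite pools.** We extend the admissibility argument of [1]. Take a sample with $p_+=a_k<1$, and complete it to a pool with $M-n$ copies of $e_k$. Replacing a loss vector by $e_k$ cannot increase $a_k$ or decrease another gate. Thus $p_+=a_k$ on every calibration set from this pool.

Every $n+1$ users include a copy of $e_k$, so (3) shows that risk $k$ equals $\alpha_k$. The original sample has positive probability and has $\bar l_{T,k}=1$. Increasing activation there would violate (1).

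**Construction for iid sampling.** Split the sample into two groups $H,H'$ of size $\lfloor n/2\rfloor$ and a remainder $H_0$ of size at most one. Define
$$
s_k(H)=2\sum_{i\in H}l_{ik}+\sum_{i\in H_0}l_{ik},\qquad b_k(H)=\frac{s_k(H)}{A_k},\qquad c_k(H)=\frac{1+s_k(H)}{A_k}.
$$
Then $s_k(H)+s_k(H')=2s_k$. With $\sigma(b,c)=(b-c)_+e^{2-b-c}$, put
$$
F_k(H)=\begin{cases}\sqrt{\sigma(1,c_k(H))},& b_{k'}(H)\le1,\\[2pt] -\sqrt{\sigma(b_{k'}(H),c_k(H))},& b_{k'}(H)>1.\end{cases} \tag{16}
$$
Writing $\operatorname{avg}$ for the average over all splits, define
$$
p_\circ=\min\Big\{1,\ \min_k\big[a_k-\operatorname{avg}F_k(H)F_k(H')\big]\Big\}. \tag{17}
$$

**Dominance and validity.** The arithmetic–geometric mean inequality gives
$$
\sqrt{\sigma(b,c)\sigma(b',c')}\le\sigma(\bar b,\bar c),
$$
where bars denote midpoints. When $\bar b>\bar c>0$, the bound $e^{1-x}\le1/x$ gives $\sigma(\bar b,\bar c)\le1/\bar c-1/\bar b$.

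A positive product $F_k(H)F_k(H')$ uses the same branch of (16) twice. In either branch, (2) gives $1/\bar c\le a_k$ and $1/\bar b\ge p_+$. Every product is therefore at most $a_k-p_+$. Since $a_k-p_+\ge0$, it follows that
$$
p_\circ-p_+\ge\min\Big\{1-p_+,\ \min_k\operatorname{avg}\big(-F_k(H)F_k(H')\big)_+\Big\}\ge0 . \tag{18}
$$
Given the remainder, the two groups are independent and identically distributed. Hence $\mathbb E[F_k(H)F_k(H')]\ge0$, and $r_k\mathbb Ep_\circ\le r_k\mathbb Ea_k\le\alpha_k$.

**Strict gain.** For a uniform split, write
$$
\sqrt n\{s_k(H)/(n\alpha_k)-1\}=U_{n,k}+Y_{n,k}.
$$
The corresponding quantity for $H'$ is $U_{n,k}-Y_{n,k}$. The sample covariance converges in probability. By the finite-population central limit theorem, the conditional law of $Y_n$ therefore converges in probability to $N(0,V)$.

Consider the event $\{\|U_n\|_\infty<1/8,\ U_{n,1}>1/16\}$, whose probability has a positive limit. On it, $\sqrt n(1-p_+)\ge1/20$ for large $n$. If $(Y_{n,k},Y_{n,k'})$ is within $1/8$ of $(2,4)$ in each coordinate, then (16) gives $-\sqrt n\,F_k(H)F_k(H')\ge1$ for large $n$. For each $k$, the conditional probability of this box converges in probability to a positive constant.

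Thus (18) gives $\liminf\sqrt n\,\mathbb E(p_\circ-p_+)>0$. Multiplying by the mean gain completes the proof. ∎

### A.6 One constraint: the minimax upper bound

**A Gaussian profile.** Put $L=3\pi/4$ and
$$
\ell=\frac{L-\sin L}{1-\cos L}=0.9660\ldots,\qquad b=L-\ell=1.3901\ldots,\qquad j=1-\cos L-\ell\sin L=1.0240\ldots
$$
Let $f_0(y)=\sin(y+\ell)-\ell\cos(y+\ell)-y$ on $[-\ell,b]$, and let it be zero elsewhere. It vanishes at both endpoints. With $s=y+\ell$, its derivative is
$$
2\sin(s/2)\{\ell\cos(s/2)-\sin(s/2)\},
$$
which is first positive and then negative. Hence $f_0\ge0$.

This derivative is zero at $-\ell$ and equals $-j$ at $b$. As measures,
$$
y+f_0+f_0''=y\mathbf 1\{y\notin[-\ell,b]\}+j\delta_b\le\nu_0:=y\mathbf 1\{y>b\}+j\delta_b ,
$$
where $\delta_b$ is a unit point mass. The Gaussian smoothing of $\nu_0$ is
$$
u_0(\theta)=(1+j)\phi(b-\theta)+\theta\,\Phi(\theta-b),\qquad u_0(0)=0.3072\ldots
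$$

We claim that $u_0(\theta)-\theta_+\le u_0(0)$ for all $\theta$. For $\theta\le0$, this holds because $\nu_0$ is supported on the positive axis.

For $\theta\ge0$, put $s=b-\theta$. The difference and its derivative are
$$
R(s)=(1+j)\phi(s)-(b-s)\Phi(s),\qquad R'(s)=\phi(s)B(s),\qquad B(s)=\frac{\Phi(s)}{\phi(s)}-b-js .
$$
The function $B$ is convex, since $\Phi(s)/\phi(s)=\int_0^\infty e^{sx-x^2/2}dx$. Evaluation gives $0<B(-1)<0.29$, $B(0)<0$ and $R(-1)<0.111$.

Thus $R$ increases on $(-\infty,-1]$, and $R\le0.111+0.29\phi(0)<0.23$ on $(-\infty,0]$. On $[0,b]$, the function $B$ can change sign only from negative to positive. There $R\le\max\{R(0),R(b)\}=u_0(0)$, which proves the claim.

Let $f_1$ be the convolution of $f_0$ with a smooth even probability density supported in $[-0.01,0.01]$. The function $(y+f_1+f_1'')_+$ is at most the same convolution of $\nu_0$. For $Y\sim N(\theta,1)$, therefore,
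$$
\mathbb E\big(Y+f_1(Y)+f_1''(Y)\big)_+-\theta_+\le0.318<0.8\,\phi(0). \tag{19}
$$

**The rule.** Put $\bar V=(1-\rho)(1-\alpha)/\alpha$, so that $c_\rho=\sqrt{\bar V}\phi(0)$. Take a smooth function $\chi_0$ with values in $[0,1]$, equal to zero below $\bar V/4$ and to one above $\bar V/2$. Use (7) with
$$
G(x,V)=\chi_0(V)\,V^{-1/2}f_1(x/\sqrt V),
$$
extended by zero for $V\le\bar V/4$. Theorem 4.2 gives validity. To bound the regret, take any sequence of pools and pass to a subsequence of one of two types.

*Local sequences.* Here $V\le\bar V$. As in (14), the scaled regret tends to $\mathbb E(U+\mathcal DG(U,V))_+-\theta_+$. Convexity and (19) bound this by
$$
\sqrt V\phi(0)\{1-0.2\chi_0(V)\}\le0.8\,c_\rho .
$$

*Sequences with $\theta_n=\mathbb EU_n\to\pm\infty$.* The variance of $U_n$ is bounded, and $J_G$ vanishes unless $|U_n|\le K$. Hence $\sqrt n\,\mathbb E|p_\star-p_+|\to0$.

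By (2), $p_+\ge w^\star(\bar l_C)-K/n$. The function $w^\star(x)+(x-\alpha)_+/\alpha$ is convex, so Jensen's inequality gives
$$
\sqrt n\{w^\star(r)-\mathbb Ep_+\}\le\mathbb E(U_n)_+-(\theta_n)_++o(1)\le\frac{\operatorname{Var}U_n}{|\theta_n|}+o(1)\to0 .
$$

This proves the bound $0.8c_\rho$. The same argument with $G=0$ gives the upper bound $c_\rho$ for ACRC. Lemma A.1(3), applied to binary pools with $\theta=0$, gives the matching lower bound for conformal rules.

### A.7 One constraint: the two impossibility statements

Fix $h\in(\alpha,1]$. For each $\theta$ and large $n$, consider the pool with $\lfloor M\alpha(1+\theta/\sqrt n)/h\rfloor$ losses equal to $h$, all other losses zero, and all gains one. For $M=\infty$, use the corresponding two-point law.

These sequences are local with parameter $\theta$ and $\Sigma=\alpha(h-\alpha)$. Varying $h$ covers all $\Sigma\in(0,\alpha(1-\alpha)]$. Write $P_\theta$ for the law of $U_n$, and put $u_n(\theta)=\sqrt n\,\mathbb E_\theta(1-p_n)$.

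**Lemma A.2.** Suppose the rules are valid and $\limsup u_n(\theta)<\infty$ for every $\theta$. Then there is a nonnegative measure $\nu$ such that, along a subsequence,
$$
u_n(\theta)\to u(\theta)=\int\phi_V(x-\theta)\,\nu(dx)\ge\theta_+\qquad\text{for all }\theta .
$$
Here $\phi_V$ is the $N(0,V)$ density.

*Proof.* In these pools, $p_n$ is a function of $U_n$, which lies on a lattice of span $\epsilon_n=h/(\alpha\sqrt n)$. Define
$$
\nu_n=\sum_x\epsilon_n\sqrt n\,(1-p_n(x))\,\delta_x .
$$
Stirling's formula gives $P_\theta(x)/\epsilon_n\to\phi_V(x-\theta)$ uniformly on compact sets. Thus the measures $\nu_n$ are locally bounded, and a subsequence converges vaguely to some $\nu$.

It remains to control the tails. Hypergeometric and binomial families have monotone likelihood ratios. If $x_L$ is the lattice point nearest to $L$, then
$$
P_\theta(x)\le P_{\theta+1}(x)\,\frac{P_\theta(x_L)}{P_{\theta+1}(x_L)}\qquad(x\ge x_L).
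$$
The last ratio tends to $\phi_V(L-\theta)/\phi_V(L-\theta-1)$, which vanishes as $L\to\infty$. Since $u_n(\theta+1)$ is bounded, the right tail is negligible. Comparison with $\theta-1$ handles the left tail. This proves convergence, and Lemma A.1(2) gives $u\ge\theta_+$. ∎

In both arguments below, we replace $u(\theta)$ by $u(\sqrt V\theta)/\sqrt V$, so that $V=1$.

*Proof of the lower bound in Theorem 5.4(a).* Suppose $\sqrt n\,\mathcal R(p_n)\le0.45c_\rho$ along a subsequence, and take $h=1$. Lemma A.2 gives $\theta_+\le u(\theta)\le\theta_++0.18$.

The identity $\phi(x-t)^2=e^{t^2}\phi(x)\phi(x-2t)$ and Cauchy–Schwarz imply $u(t)^2\le e^{t^2}u(0)u(2t)$. At $t=3/4$, this gives
$$
9/16\le e^{9/16}\cdot0.18\cdot1.68<0.54,
$$
a contradiction. ∎

*Proof of Theorem 5.4(b).* The hypothesis and (5) give $\limsup u_n(\theta)\le\mathbb E(\theta+Z)_+$. Every subsequence therefore has a further subsequence as in Lemma A.2, with
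$$
\theta_+\le u(\theta)\le\mathbb E(\theta+Z)_+ .
$$
It suffices to prove equality on the right. Define the entire function
$$
F(\zeta)=\int e^{\zeta x-x^2/2}\,\{x_+\,dx-\nu(dx)\}.
$$
For real $s$ and $t$,
$$
|F(s+it)|\le\frac{2\,\mathbb E(s+Z)_+}{\phi(s)}\le Ke^{s^2}.
$$
On the real axis,
$$
0\le F(s)=\frac{\mathbb E(s+Z)_+-u(s)}{\phi(s)}\le\int_0^\infty xe^{-|s|x-x^2/2}\,dx .
$$
Thus $F$ is bounded on the real axis and tends to zero at its ends.

For $\varepsilon>0$, consider $F(\zeta)e^{i\varepsilon\zeta^2}$ on the sector $\{\zeta=s+it:0\le t\le s/\varepsilon\}$. Its modulus is $|F|e^{-2\varepsilon st}$, which is bounded on both boundary rays by a constant independent of $\varepsilon$. The function has order at most two, and the sector has opening less than $\pi/2$. The Phragmén–Lindelöf principle gives the same bound inside the sector.

Letting $\varepsilon\downarrow0$ bounds $F$ on the first quadrant. The same argument applied to $F(-\zeta)$, together with complex conjugation, covers the other quadrants. By Liouville's theorem, $F$ is constant, and hence zero. Therefore $u(\theta)=\mathbb E(\theta+Z)_+$, and $\sqrt n\,\Delta(p_n,p_+)\to0$ along each of these sequences. ∎
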